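# How Negative Can Synergy Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rahwan, Michalak and Wooldridge measure the synergy of a coalition by subtracting its members' average Shapley values from its value. We ask how many coalitions can have strongly negative synergy when the game is convex. We show that, in every non-additive convex game, at most a fraction $e^{-u^2/12}$ of the coalitions have synergy $u$ or more standard deviations below zero. The constant $1/12$ cannot be raised above $(\ln 2)/4$. With other constants, the bound also holds when the mean absolute synergy replaces the standard deviation. We then determine exactly which semivalues could replace the average Shapley value in each of these two guarantees. The Shapley and Banzhaf values fail both.

## 1 Introduction

To say that a team has negative synergy is to say that it does worse than its members would lead us to expect. The *synergy value* of Rahwan, Michalak and Wooldridge [11] makes this precise: the expectation placed on a player is her Shapley value, averaged over all sub-games that contain her. Synergies then sum to zero, so unless they all vanish, some must be negative.

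Consider, as those authors do, a teacher who has graded every group of students in a class. Suppose that the students complement one another, in the sense that enlarging a group never lowers a student's contribution to it. In other words, the game is convex. Two kinds of surprise are conceivable:

- A few groups do spectacularly well, because they alone possess all the skills that some task requires.
- A few groups do spectacularly badly, although the grades of almost all other groups are predicted accurately.

The first certainly occurs. The second leads to our question:

> *When players complement one another, how many coalitions can fall far below the norm, and does the answer depend on how the norm is defined?*

For the synergy value of a convex game, we prove that shortfalls have a Gaussian tail, whatever the number of players (Sections 3 and 4). The choice of norm is essential. If the Shapley or Banzhaf value is used instead, a coalition in an $n$-player convex game can lie a number of standard deviations below the mean that is exponential in $n$. Section 5 identifies all the semivalues that give a Gaussian tail.

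Work on synergy measures has been mainly axiomatic [7, 11], and the closest results come from probability. Paouris and Valettas [10] proved a Gaussian lower tail for convex functions of a Gaussian vector, at the scale of the standard deviation or the mean deviation. Our statements are modelled on theirs, but their proof uses Ehrhard's inequality, which is specific to Gaussian space. Nguyen Tien Dung [4] and Tanguy [12] obtained related bounds for smooth *monotone* functions whose second derivatives all have one sign. For set functions, Janson's inequality [6] covers sums of carrier games, which are again monotone, while the bounds surveyed by Vondrák [13] depend on the largest marginal contribution. A non-zero synergy value is never monotone, and we assume no bound on marginal contributions.

## 2 Preliminaries

A game is a pair $(N,v)$ with $N=\{1,\dots,n\}$, $v:2^N\to\mathbb R$ and $v(\emptyset)=0$. We write $x^\pm=\max(\pm x,0)$, and $\|\cdot\|$ for the Euclidean norm. For $g:2^N\to\mathbb R$, let $D_ig(C)=g(C\cup\{i\})-g(C\setminus\{i\})$.

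**Definition 1 (Convex Game).** A function $g$ is *supermodular* if every $D_ig$ is non-decreasing under inclusion. A game is *convex* if $v$ is supermodular.

**Definition 2 (Synergy Value [11]).** With $\phi$ denoting the Shapley value,
$$\chi_v(C)=v(C)-\sum_{i\in C}\overline\phi_i(N,v),\qquad \overline\phi_i(N,v)=2^{1-n}\sum_{S\ni i}\phi_i(S,v).$$

**Definition 3 (Multilinear Extension [9]).** For $x\in[0,1]^n$, $G(x)$ is the expectation of $g$ on a coalition that contains each $i$ independently with probability $x_i$.

If $g$ is supermodular, all second derivatives of $G$ are non-negative. Hence $G$ is convex along every direction whose coordinates have a common sign (see [2]).

Throughout, $U_1,\dots,U_n$ are independent and uniform on $[0,1]$, and $\mathcal U_i$ is the $\sigma$-field generated by $U_1,\dots,U_i$. For $0\le t\le2$, put
$$R_t=\{j:U_j\le t/2\},\qquad m_i^g(t)=\mathbb E\,D_ig(R_t).$$
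For supermodular $g$, the polynomial $m_i^g$ is non-decreasing on $[0,2]$. We omit the superscript when it is $g$.

The coalition $R=R_1$ is uniformly distributed, and set functions written without an argument are evaluated at $R$. Let $\varepsilon_i(C)$ be $1$ if $i\in C$ and $-1$ otherwise. We write $\sigma(g)$ for the standard deviation of $g$, and $a(g)=\mathbb E|g-\mathbb Eg|\le\sigma(g)$.

The average Shapley value satisfies
$$\overline\phi_i(N,v)=\int_0^1m_i^v(t)\,dt.\tag{1}$$
Indeed, both sides are linear in $v$. On the carrier game $C\mapsto\mathbf 1[S\subseteq C]$, both equal $2^{1-|S|}/|S|$ if $i\in S$, and zero otherwise. Thus, for a convex game, $g=\chi_v$ is supermodular and
$$\mathbb Eg=0,\qquad \int_0^1m_i(t)\,dt=0\quad\text{for all }i.\tag{2}$$
The first equality is Property $P_8$ of [11], and follows from the efficiency of the Shapley value.

## 3 A Bound on Negative Synergy

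A measure of synergy $\psi$ assigns a function $\psi_v:2^N\to\mathbb R$ to each game. Continuing the numbering of [11], we consider the following property.

- $P_{14}$. (**Rare-Shortfall**): There are $K,c>0$ such that, for every non-additive convex game and every $u\ge0$,
$$\Pr[\psi_v\le\mathbb E\psi_v-u\,\sigma(\psi_v)]\le Ke^{-cu^2}.$$

We call any such $c$ an *exponent* of $\psi$. The next example explains why the property concerns only shortfalls, and only convex games.

**Example 3.1.** In the carrier game over $N$, which is convex, $\chi_v(N)=1-2^{1-n}$ and all other synergies lie in $[-2^{1-n},0]$. So $N$ lies about $2^{n/2}$ standard deviations *above* zero.

Next, split $N$ into $k$ trainees $A$ and $k$ supervisors. Let $v(C)=|C|-h(C)$, where $h(C)=|C|\,\mathbf 1[C\subseteq A]$. This game is monotone and superadditive. By (1), $|\overline\phi_i(N,h)|\le2/k$ for all $i$. Hence $\sigma(\chi_v)=O(k^{-1/2})$, while $\chi_v(A)\le2-k$. An event of probability $4^{-k}$ thus lies $\Omega(k^{3/2})$ standard deviations below zero, so superadditivity does not give a Gaussian tail.

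**Theorem 3.2.** *Let $(N,v)$ be a convex game, let $\mathcal F$ be a non-empty family of coalitions, and let $H=\ln(2^n/|\mathcal F|)$. Then*
$$\frac1{|\mathcal F|}\sum_{C\in\mathcal F}\chi_v(C)\ \ge\ -\sigma(\chi_v)\sqrt{12H}.$$
*In particular, $\chi$ satisfies $P_{14}$ with $K=1$ and $c=1/12$.*

**Proof.** Let $g=\chi_v$. The second statement follows from the first by taking $\mathcal F=\{C:g(C)\le-u\sigma(g)\}$.

For the first, we generate a uniform member $X$ of $\mathcal F$ one player at a time, as in Marton's coupling [8]. Let $p_i$ be the conditional probability that $i$ belongs to a uniform member of $\mathcal F$, given the decisions made for $1,\dots,i-1$. Put $i$ in $X$ if $U_i\le p_i$. Then $d_i=p_i-\frac12$ is $\mathcal U_{i-1}$-measurable.

Let $\ell_i=1+2d_i\varepsilon_i(X)$, so that $\prod_i\ell_i=e^H$. Pinsker's inequality gives $\mathbb E[\ln\ell_i\mid\mathcal U_{i-1}]\ge2d_i^2$. Therefore $V=\sum_id_i^2$ satisfies
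$$\mathbb EV\le H/2.\tag{3}$$

We compare $X$ with the following coalitions, where $0\le\eta\le1$:
$$Z_\eta=\{i:U_i\le\tfrac12-\eta d_i^-\},\qquad Z=Z_1,\qquad W=\{i:U_i\le\tfrac12-|d_i|\}.$$
In words, $Z$ cancels every bias of $X$ towards including a player, while $W$ reverses it.

**Claim 3.3.** *We have $-\mathbb Eg(X)\le-2\,\mathbb Eg(Z)+\mathbb Eg(W)$ and $\mathbb Eg(Z_\eta)\le\eta\,\mathbb Eg(Z)$.*

*Proof.* Condition on $X$. The $p_i$ become constants, and the $U_i$ are independent, each uniform on $[0,p_i]$ or on $(p_i,1]$. The conditional distribution function of $U_i$ is therefore affine on $[0,p_i]$ and on $[p_i,1]$.

Consider the coalition $\{i:U_i\le\frac12-d_i^-+bd_i^+\}$ for $b\in[-1,1]$. Each threshold stays in $[0,p_i]$ and is non-decreasing in $b$. So the conditional expectation of $g$ is $G$ evaluated along a segment with non-negative direction, and is convex in $b$. The values $b=-1,0,1$ give $W,Z,X$, which proves the first inequality.

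Likewise, each threshold of $Z_\eta$ is either constant or decreases within $[p_i,1]$. So $\mathbb Eg(Z_\eta)$ is convex in $\eta$. It vanishes at $\eta=0$, which proves the second inequality. ∎

Now define
$$f_i(t)=\mathbb E[D_ig(R_t)\mid\mathcal U_{i-1}],\qquad Y_i=f_i(1)^+,\qquad I_i=\int_0^1f_i(t)\,dt.$$
By (2), $\mathbb EI_i=0$. The martingale $\mathbb E[g\mid\mathcal U_i]$ has increments $\varepsilon_if_i(1)/2$, so
$$\sum_i\mathbb EY_i^2\le4\sigma(g)^2.\tag{4}$$

**Claim 3.4.** *We have $-\mathbb Eg(Z)\le\sum_i\mathbb E[|d_i|Y_i]$ and $\mathbb Eg(W)\le-\sum_i\mathbb E[|d_i|I_i]$.*

*Proof.* Since $Z\subseteq R$, supermodularity gives $g(R)-g(Z)\le\sum_{i\in R\setminus Z}D_ig(R)$. Neither $d_i$ nor $D_ig(R)$ depends on $U_i$. Integrating over $U_i$ first, the $i$-th term has expectation $\mathbb E[d_i^-f_i(1)]\le\mathbb E[|d_i|Y_i]$.

For $i\in R\setminus W$, define $\tau_i\in(0,1]$ by $U_i=\frac12-(1-\tau_i)|d_i|$. Add these players to $W$ in increasing order of $\tau_i$; ties have probability zero. When $i$ is added, every $j\ne i$ with $U_j\le\frac12-(1-\tau_i)|d_j|$ is present. Since $|d_j|\le\frac12$, this includes all of $R_{\tau_i}\setminus\{i\}$. Hence
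$$g(R)-g(W)\ge\sum_{i\in R\setminus W}D_ig(R_{\tau_i}).$$
The function $t\mapsto D_ig(R_t)$ does not depend on $U_i$. Integrating the $i$-th term over $U_i$ thus gives $|d_i|\int_0^1D_ig(R_t)\,dt$, whose expectation is $\mathbb E[|d_i|I_i]$. ∎

The integral $I_i$ gives substantial weight to very small coalitions, which hardly affect $\sigma(g)$. We control it with the "new better than used" argument of reliability theory [1].

Fix $i$ and drop it from the notation. We can write $f(t)=h(t,R_t)$, where $h$ is non-decreasing in both arguments. Let $0\le\tau\le t\le1$, and let $\mathcal H_\tau$ be the history of the process $(R_{t'})$ up to time $\tau$. Given $\mathcal H_\tau$, each player outside $R_\tau$ belongs to $R_t$ independently with probability $(t-\tau)/(2-\tau)\ge(t-\tau)/2$. So $R_t$ conditionally dominates a fresh copy of $R_{t-\tau}$, and
$$\mathbb E[f(t)\mid\mathcal H_\tau]\ge m(t-\tau),\qquad \mathbb E[f(t)^-\mid\mathcal H_\tau]\le\mathbb E[f(t-\tau)^-].\tag{5}$$

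**Claim 3.5.** *For every player, $\mathbb E(2Y-I)^2\le6\,\mathbb EY^2$.*

*Proof.* Write $I^2=2\int_0^1f(\tau)\int_\tau^1f(t)\,dt\,d\tau$, and split $f(\tau)$ into its positive and negative parts. Since $f\le Y$, the positive part contributes at most $Y^2$. For the negative part, (5) and (2) give
$$-\mathbb E\Big[\int_\tau^1f(t)\,dt\ \Big|\ \mathcal H_\tau\Big]\le-\int_0^{1-\tau}m=\int_{1-\tau}^1m\le\tau\,\mathbb EY.$$
Since $\mathbb E[f(\tau)^-]$ is non-increasing and $\mathbb EI=0$,
$$\int_0^12\tau\,\mathbb E[f(\tau)^-]\,d\tau\le\int_0^1\mathbb E[f(\tau)^-]\,d\tau=\int_0^1\mathbb E[f(\tau)^+]\,d\tau\le\mathbb EY.$$
Thus $\mathbb EI^2\le\mathbb EY^2+(\mathbb EY)^2\le2\,\mathbb EY^2$.

Finally, $Y$ and $I$ are both non-increasing functions of the independent variables $U_j$. By Harris's inequality [5] they are non-negatively correlated, so $\mathbb E[YI]\ge0$. Expanding the square proves the claim. ∎

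Combining the three claims with the Cauchy–Schwarz inequality, (3) and (4), we obtain
$$-\mathbb Eg(X)\le\sum_i\mathbb E\big[|d_i|(2Y_i-I_i)\big]\le\sqrt{H/2}\,\sqrt{24\,\sigma(g)^2}.$$
This proves Theorem 3.2. □

## 4 An Alternative Scale

A few outstanding groups can inflate the standard deviation. In the carrier game of Example 3.1, $\sigma(\chi_v)$ has order $2^{-n/2}$, whereas $a(\chi_v)$ has order $2^{-n}$. The teacher may therefore prefer to compare a shortfall with the average size of a synergy. This leads to a stronger property.

- $P_{15}$. (**Robust-Shortfall**): The inequality of $P_{14}$ holds, for some $K,c>0$, with $a(\psi_v)$ in place of $\sigma(\psi_v)$.

**Theorem 4.1.** *The synergy value satisfies $P_{15}$. Moreover, there is an absolute constant $c_0>0$ such that, in every non-additive convex game, at least $c_02^n$ coalitions have strictly negative synergy.*

**Proof.** We first need a lemma, which will be used again in Section 5.

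**Lemma 4.2.** *Let $g$ be any supermodular function, and let $q_i=\int_0^1m_i(1-\lambda^2)^+\,d\lambda$. Then $\int_0^1m_i^+\le2q_i$ and $\|q\|\le170\,a(g)$.*

*Proof.* The first statement follows by substituting $t=1-\lambda^2$. For the second, assume $\mathbb Eg=0$. If $\rho$ is a function of $R$ and $\rho^{(i)}$ is its average over $\varepsilon_i$, then
$$\mathbb E[\rho\,D_ig]=2\,\mathbb E[g\,\varepsilon_i\rho^{(i)}].\tag{6}$$
In particular, $|m_i(1)|\le2a(g)$. Fix a unit vector $w\ge0$, and for $\lambda\in[0,1]$ put
$$N_\lambda=\{i:w_i\le\lambda,\ m_i(1-\lambda^2)>0\},\qquad M_\lambda=\max_{0\le\mu\le\lambda}\Big|\sum_{i\in N_\mu}w_i\varepsilon_i\Big|,\qquad \rho_\lambda=e^{-\lambda M_\lambda}.$$
The set $N_\lambda$ is $\{i:w_i\le\lambda\}$ minus its subset on which $m_i(1-\lambda^2)\le0$, and both of these sets grow with $\lambda$. Doob's $L^2$ inequality, applied to each, gives $\mathbb EM_1\le4$. Hence $\mathbb E\rho_\lambda\ge e^{-4}$.

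Flipping $\varepsilon_j$ changes $M_\lambda$ by at most $2w_j$, and not at all if $w_j>\lambda$. This has two consequences. First, $|\rho_\lambda^{(i)}-\rho_\lambda|\le\lambda w_i$. Second, under the distribution proportional to $\rho_\lambda$, each player is present with conditional probability at least $1/(1+e^{2\lambda^2})\ge(1-\lambda^2)/2$, whatever the others do. That distribution therefore dominates $R_{1-\lambda^2}$, and so
$$\mathbb E[\rho_\lambda D_ig]\ge e^{-4}m_i(1-\lambda^2)\qquad(i\in N_\lambda).$$
Together with (6), these facts give
$$\sum_{i\in N_\lambda}w_im_i(1-\lambda^2)\le2e^4\,\mathbb E\big[|g|\,(M_\lambda\rho_\lambda+\lambda)\big].$$
As $M_\lambda$ is non-decreasing,
$$\int_0^1M_\lambda\rho_\lambda\,d\lambda\le\int_0^1M_\lambda\exp\Big(-\int_0^\lambda M_\mu\,d\mu\Big)d\lambda\le1.$$
So the ranges $\lambda\ge w_i$ contribute at most $3e^4a(g)$ to $\sum_iw_iq_i$. The ranges $\lambda<w_i$ contribute at most $\sum_iw_i^2m_i(1)^+\le2a(g)$. Since $w$ was arbitrary and $3e^4+2<170$, the lemma follows. ∎

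Now let $g=\chi_v$ for a non-additive convex game, and keep the notation of Section 3. Put $s=(\mathbb E[(g^-)^2])^{1/2}>0$, so that $a(g)=2\,\mathbb Eg^-\le2s$. We will bound both terms of Claim 3.3 using $s$, and then compare $s$ with $a(g)$.

**Step 1: Bounding $\mathbb Eg(W)$.**

Let $J_i=\int_0^1f_i(t)^-dt$ and $\gamma_i=\mathbb EJ_i$. Writing $J_i^2$ as a double integral and using the second inequality in (5) gives $\mathbb EJ_i^2\le2\gamma_i^2$.

For $t\le\frac12$, the coalition $R_{2t}$ dominates the union of two independent copies of $R_t$. So $m_i(2t)$ is at least the expected maximum of two independent copies of $f_i(t)$. By Jensen's inequality,
$$m_i(2t)\ge\mathbb E\max\big(f_i(t),m_i(t)\big)=m_i(t)+\mathbb E\big[(f_i(t)-m_i(t))^-\big].$$
It follows that $\mathbb E[f_i(t)^-]\le m_i(2t)+2m_i(t)^-$. Using (2),
$$\gamma_i\le2\int_0^{1/2}\mathbb E[f_i(t)^-]\,dt\le4\int_0^1m_i^-=4\int_0^1m_i^+\le8q_i.$$
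Since $-I_i\le J_i$, Claim 3.4, (3) and Lemma 4.2 yield
$$\mathbb Eg(W)\le\sqrt H\,\|\gamma\|\le2720\,s\sqrt H.$$

**Step 2: Bounding $-\mathbb Eg(Z)$ when $H\ge4$.**

We have
$$\mathbb E[\ell_i^{-1/2}\mid\mathcal U_{i-1}]=\tfrac12\big(\sqrt{1+2d_i}+\sqrt{1-2d_i}\big)\le e^{-d_i^2/2}.$$
Successive conditioning and $\prod_i\ell_i=e^H$ give $\mathbb Ee^{V/2}\le e^{H/2}$.

Take $\eta=(6H)^{-1/2}$, so that $24\eta^2\le1$, and let $L=\prod_i\big(1-2\eta d_i^-\varepsilon_i(Z_\eta)\big)$. The $i$-th factor is twice the probability, given $\mathcal U_{i-1}$, of the decision that $Z_\eta$ makes for $i$. Hence $\mathbb E[\mathbf 1[Z_\eta=C]/L]=2^{-n}$ for every $C$.

The same factor has conditional second moment $1+12\eta^2(d_i^-)^2$, so $\mathbb E[L^2e^{-12\eta^2V}]\le1$. The Cauchy–Schwarz and Jensen inequalities now give
$$\mathbb EL\le\big(\mathbb Ee^{12\eta^2V}\big)^{1/2}\le e^{6\eta^2H}=e,$$
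$$\mathbb E[g^-(Z_\eta)]\le\big(\mathbb E[g^-(Z_\eta)^2/L]\big)^{1/2}(\mathbb EL)^{1/2}\le s\sqrt e.$$
By the second part of Claim 3.3, $-\mathbb Eg(Z)\le s\sqrt{6eH}$.

**Step 3: Comparing $s$ with $a(g)$.**

If $H<4$, the Cauchy–Schwarz inequality alone gives $-\mathbb Eg(X)\le se^{H/2}\le e^2s$. Together with Claim 3.3 and Steps 1 and 2, this shows that $-\mathbb Eg(X)\le K_0s\sqrt{1+H}$ for every $\mathcal F$, where $K_0$ is an absolute constant. Consequently,
$$\Pr[g\le-us]\le e^{1-u^2/K_0^2}.\tag{7}$$
For any $T>0$, we have $(g^-)^2\le Ts\,g^-+\big((g^-)^2-T^2s^2\big)^+$. Taking expectations,
$$s^2\le Ts\,\mathbb Eg^-+s^2\int_T^\infty2u\,e^{1-u^2/K_0^2}\,du.$$
Choose an absolute constant $T$ that makes the integral at most $\frac12$. Then $s\le2T\,\mathbb Eg^-=Ta(g)$, and (7) implies $P_{15}$. Finally, $\Pr[g<0]\ge(\mathbb Eg^-)^2/s^2\ge1/(4T^2)$. This proves Theorem 4.1. □

## 5 A Different Measure of Impact

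As observed in [11], any way of quantifying a player's average impact yields a measure of synergy. The standard candidates are the semivalues of Dubey, Neyman and Weber [3].

**Definition 4 (Semivalue Synergy).** For a probability measure $\xi$ on $[0,1]$, let
$$\theta_i^\xi(v)=\int m_i^v(2p)\,\xi(dp),\qquad \psi_v^\xi(C)=v(C)-\sum_{i\in C}\theta_i^\xi(v).$$

The Shapley value corresponds to the uniform measure on $[0,1]$, and the Banzhaf value to the point mass at $\frac12$. By (1), the uniform measure on $[0,\frac12]$ gives $\psi^\xi=\chi$. Consider the following conditions:

- (i) $\xi[0,\frac12]=1$;
- (ii) $\kappa:=\inf_{0<p<1/2}\xi[0,p]/(2p)>0$;
- (iii) $\omega:=\sup_{0<p\le1/2}\xi[\frac12-p,\frac12]/\sqrt p<\infty$.

The first prevents contributions to large coalitions from cancelling contributions to small ones. The second requires enough attention to very small coalitions. The third limits the weight on coalitions of nearly typical size. The synergy value only just meets the first two: its support ends at $\frac12$, and its mass near zero is exactly linear.

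The *mirror image* of $\xi$ is its image under $p\mapsto1-p$.

**Theorem 5.1.** *Let $\xi$ be a probability measure on $[0,1]$.*

*(a) The measure $\psi^\xi$ satisfies $P_{14}$ if and only if $\xi$ or its mirror image satisfies (i) and (ii). With the corresponding $\kappa$, the supremum of its exponents lies between $\kappa^2/24$ and $3\kappa^2$.*

*(b) The measure $\psi^\xi$ satisfies $P_{15}$ if and only if $\xi$ or its mirror image satisfies (i), (ii) and (iii).*

*(c) No exponent of $\chi$ in $P_{14}$ exceeds $(\ln2)/4$.*

**Proof.** Write $g=\psi_v^\xi-\mathbb E\psi_v^\xi$. Replacing $v$ by the convex game $C\mapsto v(N\setminus C)-v(N)$, and $\xi$ by its mirror image, replaces $g(C)$ by $g(N\setminus C)$. So mirroring affects neither property. We prove sufficiency first.

**Step 1: Proving that the conditions are sufficient.**

Assume (i) and (ii), and note that $\kappa\le1$. By construction, $\int m_i(2p)\,\xi(dp)=0$. Since $g-\chi_v$ is affine with mean zero, (2) gives
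$$g=\chi_v+\tfrac12\sum_i\delta_i\varepsilon_i,\qquad \delta_i=\int_0^1m_i.\tag{8}$$
Integrating over level sets shows that, for continuous non-increasing $h\ge0$ on $[0,1]$,
$$\int h(2p)\,\xi(dp)\ge\kappa\int_0^1h.\tag{9}$$

Let $\beta_i=m_i(1)$. Applying (9) to $\beta_i-m_i$ gives $0\le\beta_i-\delta_i\le\beta_i/\kappa$. The orthogonal projections of $g$ and $\chi_v$ onto the span of the $\varepsilon_i$ have coefficients $\beta_i/2$ and $(\beta_i-\delta_i)/2$, and the two remainders coincide. Hence $\sigma(\chi_v)\le\sigma(g)/\kappa$ and $\|\delta\|\le2\sigma(g)/\kappa$. For $X$ uniform on any family, Theorem 3.2 and (3) give
$$-\mathbb Eg(X)=-\mathbb E\chi_v(X)-\sum_i\delta_i\,\mathbb Ed_i\le(\sqrt{12}+\sqrt2)\,\frac{\sigma(g)}\kappa\sqrt H.$$
As $(\sqrt{12}+\sqrt2)^2<24$, Property $P_{14}$ holds with exponent $\kappa^2/24$.

Assume (iii) as well. Each non-empty set $\{p\le\frac12:m_i(2p)>y\}$ is an interval with endpoints $(1-\lambda^2)/2$ and $\frac12$ for some $\lambda\in(0,1]$, and has mass at most $\omega\lambda$. Integrating over $y>0$ gives $\int m_i(2p)^+\xi(dp)\le\omega q_i$, with $q$ as in Lemma 4.2. By (9),
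$$\kappa\int_0^1m_i^-\le\int m_i(2p)^-\,\xi(dp)=\int m_i(2p)^+\,\xi(dp)\le\omega q_i.$$
Thus $|\delta_i|\le(2+\omega/\kappa)q_i$. By Lemma 4.2, both $\|\delta\|$ and $a(\chi_v)\le a(g)+\|\delta\|/2$ are at most $a(g)$ times a constant depending only on $\xi$. Now apply Theorem 4.1 to the first term of (8) and Hoeffding's inequality to the second. A union bound gives $P_{15}$.

**Step 2: Proving that the conditions are necessary.**

A single coalition has probability $2^{-n}$. So $P_{14}$ implies
$$c\,g(C)^2\le(n\ln2+\ln K)\,\sigma(g)^2\qquad\text{whenever }g(C)<0,\tag{10}$$
and $P_{15}$ implies the same with $a(g)$.

Split $N$ into sets $A$ and $B$, with $|A|/n\to\alpha\in(0,1)$ as $n\to\infty$. Let $x=|C\cap A|/|A|$ and $y=|C\cap B|/|B|$. A function $F$ on $[0,1]^2$ defines the game $F(x,y)-F(0,0)$. If $\Theta_A$ and $\Theta_B$ are the total semivalues of the two sets, then
$$g=F-\mathbb EF-\Theta_A(x-\tfrac12)-\Theta_B(y-\tfrac12).$$

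Fix $0<l<\frac12<r<1$, neither being an atom of $\xi$, and take $F$ to be
$$Q(x,y)=(x-l)(y-r)+(x-l)^+(r-y)^+.$$
Its derivative in $x$ is $y-r$ for $x<l$ and $(y-r)^+$ for $x>l$. Its derivative in $y$ is $-(l-x)^+$ for $y<r$ and $x-l$ for $y>r$. Both derivatives are non-decreasing in both variables, so the game is convex.

Moreover, $Q(0,1)=-l(1-r)$, while $Q$ vanishes on the region $\{x\ge l,\ y\le r\}$. A uniform coalition lies in that region except with exponentially small probability.

Put $\Lambda=\int(l-p)^+\xi(dp)-\int(p-r)^+\xi(dp)$. By the law of large numbers and bounded convergence, $\Theta_A$ and $\Theta_B$ tend to the $\xi$-integrals of the two derivatives at $(p,p)$. These limits are
$$\Theta_A^*=-(r-l)\,\xi[0,l]-\Lambda,\qquad \Theta_B^*=(r-l)\,\xi[r,1]-\Lambda.$$
Consequently,
$$n\sigma(g)^2\to\frac{(\Theta_A^*)^2}{4\alpha}+\frac{(\Theta_B^*)^2}{4(1-\alpha)},\qquad g(B)\to-l(1-r)-\frac{\Theta_B^*-\Theta_A^*}2\le-l(1-r).\tag{11}$$

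**Step 2.1.** Suppose that neither $\xi$ nor its mirror image satisfies (i), so that $\xi$ has mass on both sides of $\frac12$. The two integrals defining $\Lambda$ are continuous in $l$ and $r$. They vanish at $l=0$ and $r=1$, and are positive at $l=r=\frac12$. We can therefore choose $l$ and $r$ to give them the same small positive value, avoiding the countably many values that correspond to atoms. Then $\Lambda=0$ and $\Theta_A^*<0<\Theta_B^*$.

The functions $(x-r)^+$ and $(l-y)^+$ define convex games. In the first, $\Theta_A\to\xi[r,1]>0$ and $\Theta_B=0$. In the second, $\Theta_A=0$ and $\Theta_B\to-\xi[0,l]<0$. For large $n$, we can thus add bounded positive multiples of them to $Q$ so that $\Theta_A=\Theta_B=0$ exactly.

Both additions vanish on $[l,r]^2$ and at $(0,1)$. In the resulting convex game, $\sigma(g)$ is exponentially small while $g(B)\to-l(1-r)$. This contradicts (10).

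**Step 2.2.** We may now assume (i). Then $|\Theta_B^*|\le|\Theta_A^*|\le r\,\xi[0,l]$. With $F=Q$ and $\alpha=\frac12$, (10) and (11) give
$$c\,l^2(1-r)^2\le r^2\,\xi[0,l]^2\ln2.$$
Let $r\downarrow\frac12$ and take the infimum over $l$. By right-continuity, excluding atoms does not change this infimum. We obtain $c\le4\kappa^2\ln2\le3\kappa^2$, so (ii) is necessary. This proves (a).

**Step 2.3.** Since $P_{15}$ implies $P_{14}$, it remains to consider the case where (i) and (ii) hold but (iii) fails. Let $z_k=\xi[\frac12-\frac1{2k},\frac12]$. Then $\sqrt k\,z_k\to\infty$ along a subsequence, on which we take $|A|=|B|=k$. By (ii), $\Lambda>0$, so both $\Theta_A^*$ and $\Theta_B^*$ are negative.

The carrier games over $A$ and over $B$ each have mean $2^{-k}$ and total semivalue
$$k\int p^{k-1}\xi(dp)\ge k\,2^{1-k}z_k/e.$$
Add positive multiples of them to $Q$ so that $\Theta_A=\Theta_B=0$. The additions are convex and non-negative, and have mean $O(1/(kz_k))=o(k^{-1/2})$. Hence $n\,a(g)^2\to0$. However, both vanish at $B\setminus\{j\}$ for $j\in B$, so $g(B\setminus\{j\})\to-l(1-r)$. This contradicts $P_{15}$ and proves (b).

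**Step 3: Proving (c).**

Let $\xi$ be uniform on $[0,\frac12]$ and take $F=Q$. Then $\Theta_A^*=-(2rl-l^2)$ and $\Theta_B^*=-l^2$. With $\alpha=1-l/(2r)$, (11) gives $n\sigma(g)^2\to r^2l^2$ and $g(B)\to-l(1-l)$. By (10), $c\le r^2\ln2/(1-l)^2$. Letting $l\downarrow0$ and $r\downarrow\frac12$ completes the proof of Theorem 5.1. □

Step 2.1 applies to the Shapley value, and places a coalition exponentially many standard deviations below the mean. For the Banzhaf value, $Q$ itself does so, because (6) shows that its Banzhaf values are exponentially small.

## 6 Conclusions

In convex games, the synergy value has a Gaussian lower tail at the scale of both its standard deviation and its mean absolute value. We characterized the semivalues that give each guarantee. The best exponent of $\chi$ in $P_{14}$ lies between $1/12$ and $(\ln2)/4$, and its exact value remains open.
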